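\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A direct proof of the homotopy theorem for incremental stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the homotopy theorem of Chaffey, Kharitenko, Forni
and Sepulchre: if two incrementally bounded operators on $L_2$ are connected
in feedback, and the closed loop obeys a uniform incremental gain bound on its
domain as the feedback is scaled from zero to one, then the closed loop is
defined on all of $L_2$. The proof rests on completeness and the triangle
inequality, and needs no small gain theorem, fixed point theorem or operator
inverse. The same idea allows incremental boundedness of the operator in the
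feedback path to be weakened to an Osgood condition.
\end{abstract}

\section{Introduction}

A proof of stability on $L_2$ has two tasks: to bound the solutions of the
feedback equations, and to show that every input in $L_2$ has a solution in
$L_2$. Homotopy arguments, such as that of Megretski and Rantzer \cite{MR},
obtain the second from the first, by asking for the bound along a path of
systems which starts at a stable one. Chaffey, Kharitenko, Forni and Sepulchre
\cite[Theorem 2]{CKFS}, refining an argument of \cite{CFS}, showed that when
the bounds are incremental, this requires neither causality nor well-posedness
in an extended space. Stability criteria in terms of Scaled Relative Graphs
(SRGs) and incremental Integral Quadratic Constraints (IQCs) follow as
corollaries.

The proof in \cite{CKFS} closes the loop in small steps. Two lemmas on
relations express each loop as a feedback around the previous one, and an
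incremental small gain theorem, derived from the Banach fixed point theorem,
solves the new loop. This is a nonlinear form of the classical method of
continuity \cite[Theorem 5.2]{GT}. The result has since been extended to
non-square systems by Krebbekx, T\'oth and Das \cite{KTD}. The related
separation theorems of Chen, Khong and Sepulchre \cite{CKS1,CKS2} admit
unbounded components, but assume well-posedness in an extended space.

In this note, we run the homotopy in the opposite direction, and follow an
input for which the loop has \emph{no} solution. Given such an input, a single
subtraction produces another for a slightly weaker feedback. After finitely
many subtractions the loop is open, and there every input has a solution. This
contradiction is the whole proof. The two lemmas, the small gain theorem and
the fixed point theorem all drop out, and no result is quoted in their place.

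The subtraction uses an almost nearest point of a closed set, a device borrowed
from Riesz's lemma \cite{Riesz}. Comparing a moving point with its nearest
neighbour in a set is also the idea behind the flow invariance theorems of Bony
and Brezis (see \cite{Redheffer}) and the extremal aiming rule of Krasovskii
and Subbotin \cite{KS}. The contribution here is its use in place of the
contraction argument, which we have not found in earlier treatments of the
theorem.

Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:homotopy}
contains the theorem and its complete proof. In Section~\ref{sec:relax}, which
is not needed for that proof, the argument is adapted to a feedback operator
with an Osgood modulus of continuity, whose incremental gain may be infinite.

\section{Preliminaries}\label{sec:prelims}

We write $L_2$ for the space of square integrable signals
$[0,\infty)\to\mathbb{R}^n$, with norm $\norm{\cdot}$, and set
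$\dist(u,D):=\inf_{d\in D}\norm{u-d}$. An \emph{operator} $H:L_2\to L_2$ is a
single-valued map, not necessarily linear or causal. It has
\emph{incremental gain bound} $\gamma$ if
$\norm{H(u_1)-H(u_2)}\le\gamma\norm{u_1-u_2}$ for all $u_1,u_2$, and is
\emph{incrementally bounded} if it has such a bound.

For operators $H_1,H_2$ and $\tau\in[0,1]$, the closed loop $[H_1,\tau H_2]$
is the set of pairs $(u,y)\in L_2\times L_2$ such that
\begin{equation*}
  e=u-\tau H_2(y),\qquad y=H_1(e)
\end{equation*}
for some $e\in L_2$. This $e$ is determined by $(u,y)$. The \emph{domain} of
the closed loop is the set of inputs $u$ which occur in such a pair. Put
\begin{equation*}
  K(e):=H_2(H_1(e)),\qquad F_\tau(e):=e+\tau K(e).
\end{equation*}
The closed loop then consists of the pairs $(F_\tau(e),H_1(e))$ with
$e\in L_2$, so its domain is
\begin{equation*}
  D_\tau:=\dom[H_1,\tau H_2]=F_\tau(L_2).
\end{equation*}
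In particular, $D_0=L_2$.

\section{Incremental homotopy}\label{sec:homotopy}

The following is \cite[Theorem 2]{CKFS}. We prove it by carrying a point
outside $D_1$ back to a point outside $D_0$.

\begin{theorem}[Incremental homotopy]\label{thm:main}
Suppose that the operators $H_1,H_2:L_2\to L_2$ satisfy:
\begin{enumerate}
  \item[(i)] both are incrementally bounded;
  \item[(ii)] for some $\gamma>0$, the inequality
  \begin{equation*}
    \norm{y_1-y_2}\le\gamma\norm{u_1-u_2}
  \end{equation*}
  holds whenever $\tau\in[0,1]$ and $(u_1,y_1)$, $(u_2,y_2)$ belong to
  $[H_1,\tau H_2]$.
\end{enumerate}
Then $[H_1,H_2]$ is an operator defined on all of $L_2$, with incremental gain
bound $\gamma$.
\end{theorem}

\begin{proof}
By (ii) at $\tau=1$, it suffices to show that $D_1=L_2$. Let $\gamma_2$ be an
incremental gain bound for $H_2$, and let $c:=\gamma\gamma_2$. By (ii), for all
$x,e\in L_2$ and $\tau\in[0,1]$,
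\begin{equation}\label{eq:bound}
  \norm{K(x)-K(e)}\le c\norm{F_\tau(x)-F_\tau(e)}.
\end{equation}
Hence $D_\tau$ is closed: if $F_\tau(e_k)\to u$, then $K(e_k)$ is Cauchy, so
$e_k=F_\tau(e_k)-\tau K(e_k)$ converges, and the continuous map $F_\tau$ sends
its limit to $u$.

Fix an integer $N>3c$ and let $h:=1/N$. Suppose that $u\notin D_\tau$, where
$\tau\in[h,1]$. Since $D_\tau$ is closed, we may choose $e$ with
$\norm{u-F_\tau(e)}\le2\dist(u,D_\tau)$. We claim that
\begin{equation}\label{eq:step}
  u-hK(e)\notin D_{\tau-h}.
\end{equation}
Indeed, take any $x\in L_2$ and let $w:=u-F_\tau(x)\ne0$. By the choice of $e$
and the triangle inequality, $\norm{F_\tau(x)-F_\tau(e)}\le3\norm{w}$, so
\eqref{eq:bound} gives $h\norm{K(x)-K(e)}<\norm{w}$. Therefore
\begin{equation*}
  u-hK(e)-F_{\tau-h}(x)=w+h\bigl(K(x)-K(e)\bigr)\ne0,
\end{equation*}
which is \eqref{eq:step}. If some input lay outside $D_1$, then $N$
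applications of \eqref{eq:step} would give an input outside $D_0=L_2$.
\end{proof}

The proof shares with that of \cite{CKFS} the use of completeness and a finite
subdivision of $[0,1]$. The saving lies in the step between neighbouring values
of $\tau$. Even when the forward argument is condensed to a bare method of
continuity, that step must invert $F_\tau$, form the map
$v\mapsto u-hK(F_\tau^{-1}(v))$, show that it is a contraction, and call on the
fixed point theorem. The solution at $\tau=1$ is thus reached through nested
infinite iterations, one for each step. The step \eqref{eq:step} solves no
equation: it only observes that a vector cannot be cancelled by a shorter one.

The SRG and IQC criteria \cite[Corollaries 1 and 2]{CKFS} use the theorem only
through its statement, so their derivations are unchanged. We also note that
the proof applies word for word to $H_1:X\to Y$ and $H_2:Y\to X$, where $X$ is
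a Banach space and $Y$ is a normed space.

\section{Relaxing incremental boundedness of the feedback}\label{sec:relax}

The small gain argument needs a small multiple of $H_2$ to have small
incremental gain, and so needs $H_2$ to be incrementally bounded. The backward
argument only needs an input to stay outside the domain until $\tau$ reaches
zero. Steps of varying length achieve this under the condition that Osgood
\cite{Osgood} introduced for uniqueness in ordinary differential equations.

\begin{theorem}\label{thm:osgood}
Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on
$(0,\infty)$, with $\int_0^1 ds/\omega(s)=\infty$. Theorem~\ref{thm:main}
remains true if (i) is replaced by the assumption that
\begin{equation*}
  \norm{H_2(y_1)-H_2(y_2)}\le\omega(\norm{y_1-y_2})
\end{equation*}
for all $y_1,y_2\in L_2$.
\end{theorem}

\begin{proof}
In place of \eqref{eq:bound}, we have
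\begin{equation}\label{eq:modulus}
  \norm{K(x)-K(e)}\le\omega\bigl(\gamma\norm{F_\tau(x)-F_\tau(e)}\bigr).
\end{equation}
Divergence of the integral forces $\omega(s)\to0$ as $s\to0$. Thus $K$ is
continuous, by \eqref{eq:modulus} at $\tau=0$, and $D_1$ is closed as before.

Suppose that $\dist(u,D_\tau)=r>0$, and let
\begin{equation*}
  h:=\min\{\tau,\eta(r)\},\qquad \eta(r):=\frac{r}{2\omega(3\gamma r)}.
\end{equation*}
Choose $e$ with $\norm{u-F_\tau(e)}\le2r$, and put $v:=u-hK(e)$, so that
$v-F_{\tau-h}(e)=u-F_\tau(e)$. If some $x$ satisfied
$\norm{v-F_{\tau-h}(x)}<r/2$, we would have
$\norm{F_{\tau-h}(x)-F_{\tau-h}(e)}\le3r$, and \eqref{eq:modulus} at $\tau-h$
would give
\begin{align*}
  \norm{u-F_\tau(x)}&\le\norm{v-F_{\tau-h}(x)}+h\norm{K(x)-K(e)}\\
                    &<r/2+h\,\omega(3\gamma r)\le r,
\end{align*}
contrary to the definition of $r$. Hence $\dist(v,D_{\tau-h})\ge r/2$. By
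continuity of the distance, some point of the segment from $v$ to
$F_{\tau-h}(e)$ is at distance exactly $r/2$ from $D_{\tau-h}$.

If $D_1\ne L_2$, start from an input at distance $r_0>0$ from $D_1$ and repeat
this step. The successive distances are $r_k=2^{-k}r_0$. With
$s_k:=3\gamma r_k$,
\begin{equation*}
  6\gamma\sum_{k\ge0}\eta(r_k)=\sum_{k\ge0}\frac{s_k}{\omega(s_k)}
  \ge\sum_{k\ge0}\int_{s_k}^{2s_k}\frac{ds}{\omega(s)}=\infty.
\end{equation*}
So $\tau=0$ is reached after finitely many steps, with an input at positive
distance from $D_0=L_2$, which is impossible. The gain bound is again (ii) at
$\tau=1$.
\end{proof}

The following example shows that the assumptions of Theorem~\ref{thm:osgood}
are strictly weaker than those of Theorem~\ref{thm:main}.

\begin{example}
Let $\phi$ be the odd function with $\phi(s)=s(1-\log s)$ for $0<s\le1$ and
$\phi(s)=1$ for $s>1$. Fix $f\in L_2$ with $\norm{f}=1$, and take
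\begin{equation*}
  H_1=I,\qquad H_2(y)=\phi(\langle f,y\rangle)f.
\end{equation*}
Since $\phi$ is nondecreasing, any two pairs in $[H_1,\tau H_2]$ satisfy
$\langle u_1-u_2,y_1-y_2\rangle\ge\norm{y_1-y_2}^2$, so (ii) holds with
$\gamma=1$. Since $\phi$ is also odd, and concave on $[0,\infty)$, we have
$|\phi(a)-\phi(b)|\le2\phi(|a-b|)$. As $\int_0^1ds/\phi(s)=\infty$,
Theorem~\ref{thm:osgood} applies with $\omega=2\phi$. However,
$\phi(s)/s\to\infty$ as $s\to0$, so no positive multiple of $H_2$ is
incrementally bounded.
\end{example}

\begin{thebibliography}{99}

\bibitem{MR}
A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic
constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6,
pp.~819--830, 1997.

\bibitem{CKFS}
T.~Chaffey, A.~Kharitenko, F.~Forni, and R.~Sepulchre, ``A homotopy theorem for
incremental stability,'' arXiv:2412.01580, 2024.

\bibitem{CFS}
T.~Chaffey, F.~Forni, and R.~Sepulchre, ``Graphical nonlinear system
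analysis,'' \emph{IEEE Trans. Autom. Control}, 2023,
doi:10.1109/TAC.2023.3234016.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations
of Second Order}, 2nd ed. Springer, 1983.

\bibitem{KTD}
J.~P.~J. Krebbekx, R.~T\'oth, and A.~Das, ``Analysis of non-square nonlinear
MIMO systems using scaled relative graphs,'' arXiv:2507.16513, 2025.

\bibitem{CKS1}
C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Soft and hard scaled relative graphs
for nonlinear feedback stability,'' arXiv:2504.14407, 2025.

\bibitem{CKS2}
C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Scaled relative graph separation for
unbounded nonlinear systems,'' arXiv:2611.29657, 2026.

\bibitem{Riesz}
F.~Riesz, ``\"Uber lineare Funktionalgleichungen,'' \emph{Acta Math.},
vol.~41, pp.~71--98, 1918.

\bibitem{Redheffer}
R.~M. Redheffer, ``The theorems of Bony and Brezis on flow-invariant sets,''
\emph{Amer. Math. Monthly}, vol.~79, pp.~740--747, 1972.

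\bibitem{KS}
N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}.
Springer, 1988.

\bibitem{Osgood}
W.~F. Osgood, ``Beweis der Existenz einer L\"osung der Differentialgleichung
$dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung,''
\emph{Monatsh. Math. Phys.}, vol.~9, pp.~331--345, 1898.

\end{thebibliography}
\end{document}
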